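\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On the Complexity of Finding Stopping Redundancy: NEXP-Completeness for Binary LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding whether the stopping redundancy of a binary linear code is at most a number given in binary is shown to be NEXP-complete, even for Tanner graphs of maximum degree three. It follows, with no unproved assumption, that stopping redundancy cannot be computed in polynomial time. For some $\delta>0$, approximating it for codes of length $n$ is NEXP-hard within a factor $n^{\delta}$ and PSPACE-hard within a factor $2^{n^{\delta}}$, while a factor $O(n)$ is attainable in polynomial space. With the number given in unary, the decision problem is $\Sigma_2^p$-complete.
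\end{abstract}

\section{Introduction}

Iterative erasure decoding fails exactly when the erased positions contain a stopping set of the Tanner graph \cite{Di}. Krishnan and Shankar \cite{KS} proved that finding the size of the smallest such set, the {\em stopping distance}, is NP-hard. Hardness of approximation was established in \cite{KC,MM}, and the companion problem for the minimum distance of regular LDPC codes was treated recently in \cite{Jia}. These results concern the evaluation of a graph that has already been chosen.

A code has many Tanner graphs, however, and the reason for locating small stopping sets is to get rid of them. With enough redundant checks the stopping distance reaches the minimum distance \cite{PF,SV}. Schwartz and Vardy \cite{SV} called the least total number of checks that achieves this the {\em stopping redundancy} of the code. It measures the size of the smallest iterative decoder that corrects every pattern of fewer erasures than the minimum distance. Bounds on it and on related quantities appear in \cite{SV,HS,HSR,Yak}, and the limits of redundant checks of restricted weight are studied in \cite{Zhu}. The closest complexity result that we know is that of Puchert and Tillmann \cite{PT}: finding one redundant check that cuts off a given point in linear programming decoding is NP-hard. We know of no hardness result for stopping redundancy itself.

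This paper determines its complexity for binary codes. The decision problem is NEXP-complete. Thus, unlike the known hardness results for minimum distance and stopping distance, its intractability does not rest on $\mathrm{P}\neq\mathrm{NP}$ or on any other conjecture. Approximation within a small power of the length $n$ is still NEXP-hard. At a factor of order $n$ the complexity drops to PSPACE, and it stays PSPACE-hard up to a factor $2^{n^{\delta}}$, for some $\delta>0$. If the allowed number of checks is written in unary, which models a decoder of polynomial size, the problem is $\Sigma_2^p$-complete. The hardness results hold for Tanner graphs of maximum degree three. They also hold for asymptotically good LDPC codes, with a larger constant bound on the degrees.

All the hardness results come from one reduction. It converts a covering problem of exponential size, described by a circuit, into a code whose stopping redundancy equals the optimum up to an additive $3n$. There are two obstacles. First, every small set of positions has to be covered, including the sets that encode nothing. Second, a Tanner graph may use any word of the dual code, so no unintended sum of checks can be allowed to help. For the first we use the locally dense code method of Dumer, Micciancio and Sudan \cite{DMS}, adapting the gadgets of Austrin and Khot \cite{AK} from codewords to stopping sets. For the second we attach to each variable a quadratic function, in such a way that every unintended sum exposes a function of high rank. Such a sum turns out to be useless against almost all of the relevant stopping sets.

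\section{Background}

All codes are binary, linear and nonzero. We call the left vertices of a Tanner graph $G$ {\em variables}, and identify each {\em check} with its set of neighbours. Sets of variables are added modulo two. A {\em dual word} is any sum of checks, that is, an element of the dual of the code $C$ defined by $G$. A set $h$ {\em covers} a set $S$ if $|h\cap S|=1$. A {\em stopping set} is a nonempty set of variables that no check covers.

Let $C$ have length $n$ and minimum distance $d$. Its {\em stopping redundancy} $\rho(C)$ is the least size of a family of dual words that spans $C^{\perp}$ and covers every nonempty set of fewer than $d$ variables. The family of all dual words has this property \cite[Theorem 2]{SV}, so $\rho(C)\le 2^n$.

\begin{problem}
STOPPING REDUNDANCY: The input is a Tanner graph for a code $C$ and an integer $t$ in binary. Decide whether $\rho(C)\le t$.
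\end{problem}

\begin{problem}
UNARY STOPPING REDUNDANCY: The same question, with $t$ in unary.
\end{problem}

NEXP is the class of problems solvable in nondeterministic time $2^{\mathrm{poly}}$, and PSPACE the class solvable in polynomial space. The class $\Sigma_2^p$ consists of the problems of the form $\exists a\,\forall b\,\psi$, where $a,b$ have polynomial length and $\psi$ is decidable in polynomial time; see \cite{AB}. All our reductions are deterministic, many-one and polynomial time. Hardness of {\em approximation within $\gamma$} means hardness of distinguishing $\rho(C)\le t$ from $\rho(C)>\gamma t$.

As in the theory of succinct problems \cite{PY}, the source of our reduction is an object listed by a circuit. A {\em box system} is a Boolean circuit $\Gamma$ of fan-in two, with $m\ge1$ inputs and with outputs $b_{i\sigma}$ for $i\in[\ell]$ and $\sigma\in\Sigma$. Here $[\ell]=\{1,\dots,\ell\}$ and $|\Sigma|\ge2$. We require that, for every input $x$, all the sets
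\[
A_i(x)=\{\sigma\in\Sigma: b_{i\sigma}(x)=0\}
\]
be nonempty. The {\em box} of $x$ is $A_1(x)\times\dots\times A_\ell(x)$. Let $\pi(\Gamma)$ be the least size of a subset of $\Sigma^\ell$ that meets every box. Clearly $\pi(\Gamma)\le 2^m$. The size $|\Gamma|$ counts inputs, gates and outputs.

\begin{problem}
BOX PIERCING: The input is a box system $\Gamma$ and an integer $t$. Decide whether $\pi(\Gamma)\le t$.
\end{problem}

We use the following known results.

\begin{fact}[\cite{SS}]\label{f:exp}
There are constants $D$ and $\eta>0$ for which the following can be constructed in time polynomial in $K_0$: a Tanner graph with $T\le DK_0$ variables and maximum degree at most $D$, whose code has dimension at least $K_0$, and whose stopping sets all have size at least $\eta T$.
\end{fact}

To obtain this form, take the explicit expander codes of \cite{SS}, whose variables are the edges of a graph, and list every dual word of each local code as a check. At every vertex it touches, a stopping set then has at least as many edges as the local minimum distance. The distance bound of \cite{SS} uses only this property.

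A {\em projection game} assigns to each $\xi\in\{0,1\}^{\beta}$ two questions $u(\xi),v(\xi)$ and a map $\varphi_\xi:\Sigma_1\to\Sigma_2$. Its value is the maximum, over functions $a_1,a_2$, of $\Pr_\xi[\varphi_\xi(a_1(u(\xi)))=a_2(v(\xi))]$.

\begin{fact}[\cite{BFL,ALMSS,Raz}]\label{f:game}
For each language in NEXP, an input of length $s$ can be mapped in polynomial time to circuits computing $u(\xi)$, $v(\xi)$ and the table of $\varphi_\xi$ for a projection game with alphabets of size $s^{O(1)}$. The value is $1$ if the input is in the language, and at most $s^{-2}$ otherwise.
\end{fact}

This is the identity $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$, followed by the clause--variable game and $O(\log s)$ parallel repetitions.

\begin{fact}[\cite{BRS}]\label{f:nc}
The optimum of set cover can be approximated in uniform NC, and hence in polylogarithmic space, within a factor logarithmic in the size of the instance.
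\end{fact}

\section{The Core Graph}

Take a graph from Fact~\ref{f:exp}, and let $K$ be the dimension of its code. Write the codewords as $(L_1(z),\dots,L_T(z))$ for $z\in\F_2^K$, where the $L_i$ are linear forms. We use a systematic encoding, so that every coordinate of $z$ is one of the $L_i$. Fix an integer $k$ with $(1-\eta^2)^k\le 1/10$, and put $c=\max(D,4^{2k+1})$. Both are absolute constants.

For $I\in[T]^{2k}$ and $a=(a_0,\dots,a_{2k})\in\F_2^{2k+1}$, let
\[
\alpha_{I,a}=a_0+\sum_{j=1}^{2k}a_jL_{I_j}.
\]
The {\em core variables} are the triples $(I,a,b)$ with $a,b\in\F_2^{2k+1}$. There are $N=4^{2k+1}T^{2k}$ of them. Those with a given $I$ form a {\em patch}. The {\em label} of $(I,a,b)$ is the function $\alpha_{I,a}\alpha_{I,b}$ on $\F_2^K$. The {\em core checks} are all the nonempty sets of at most $c$ core variables whose labels sum to the zero function. They can be listed in polynomial time. Fix a core variable $o$ with label $1$.

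Varying $a_0$ and $b_0$ partitions the core variables into quadruples. At every $z$, exactly one label in each quadruple takes the value $1$.

The next lemma is a stopping set version of the weight estimate in \cite[Section 3.2]{AK}.

\begin{lemma}\label{l:core}
Let $S$ be a stopping set of the core graph. If $o\in S$, then $|S|\ge N/4$. If $o\notin S$, then $|S|>N/3$.
\end{lemma}
\begin{IEEEproof}
Because of the checks of size two, membership in $S$ depends only on the label. Let $P$ be the set of labels that occur in $S$. We use the following rule:

$(*)$ If a list of at most $c$ labels sums to zero, then the number of its entries in $P$ is not one.

\noindent Indeed, after equal pairs are cancelled, a counterexample would give a core check covering $S$.

Suppose $1\in P$. The labels of a quadruple sum to $1$, so by $(*)$ every quadruple meets $S$. Hence $|S|\ge N/4$.

Suppose $1\notin P$. Every label is a sum of at most $(2k+1)^2<c$ terms of the form $1$ or $L_iL_j$, since $L_i=L_iL_i$. By $(*)$, the symmetric set $Z=\{(i,j):L_iL_j\in P\}$ is nonempty. If $J$ is a check of the expander code, then $\sum_{i\in J}L_iL_j=0$ for every $j$. So, again by $(*)$, each nonempty row or column of $Z$ is a stopping set of the expander code. It follows that $|Z|\ge\eta^2T^2$. By the choice of $k$, for at least $9/10$ of the tuples $I$, one of the pairs $(I_1,I_2),\dots,(I_{2k-1},I_{2k})$ lies in $Z$.

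Fix such an $I$ and such a pair $(i,j)$. Let $W$ be the span of the labels of the patch that are outside $P$. Then $1\in W$, and $L_iL_j\notin W$ by $(*)$. Choose a linear functional $\Lambda$ that vanishes on $W$ and has $\Lambda(L_iL_j)=1$. Put
\[
B(a,b)=\Lambda(\alpha_{I,a}\alpha_{I,b}).
\]
This is a nonzero symmetric bilinear form. With $e_0=(1,0,\dots,0)$, it satisfies $B(e_0,e_0)=0$ and $B(a,a)=B(a,e_0)$. If it had rank one, it would equal $f(a)f(b)$ for a nonzero linear form $f$. The two identities would then give $f(e_0)=0$ and $f(a)=f(a)f(e_0)=0$, which is impossible.

So $B$ has rank at least two, and it equals $1$ on at least $3/8$ of the pairs $(a,b)$. For each such pair, the label of $(I,a,b)$ is outside $W$, so this variable is in $S$. Therefore $|S|\ge\frac{9}{10}\cdot\frac38N>N/3$.
\end{IEEEproof}

Let $R\ge1$ be an integer, and put $r=4R+2c+1$. Call a function on $\F_2^K$ {\em simple} if it is determined by the values of two linear forms. All core labels are simple. Call a function {\em robust} if it is nonconstant on every affine subspace of codimension at most $4R$. A {\em block} is a set of $2r$ coordinates $y_1,y_1',\dots,y_r,y_r'$ of $z$. Its {\em inner product} is $\sum_jy_jy_j'$.

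\begin{lemma}\label{l:robust}
Let $f$ be the sum of the inner product of a block, a function of the coordinates outside that block, and at most $c$ simple functions. Then $f$ is robust.
\end{lemma}
\begin{IEEEproof}
Suppose $f$ is constant on an affine subspace of codimension at most $4R$, and pick a point of that subspace. Fix, at their values at this point, the coordinates outside the block and the at most $2c$ forms that determine the simple functions. We obtain an affine subspace of $\F_2^{2r}$, of dimension at least $2r-4R-2c>r$, on which the inner product $\Phi$ is constant. The bilinear form $\Phi(u+v)+\Phi(u)+\Phi(v)$ then vanishes on its direction space. This form is nondegenerate, so a subspace on which it vanishes has dimension at most $r$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{l:twice}
Let $f_1,\dots,f_s$ be simple functions whose sum is robust. For uniform $z$, the probability that at most one of them equals $1$ is at most $2(3/4)^R$.
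\end{lemma}
\begin{IEEEproof}
We reveal information about $z$ in $2R$ rounds, two linear forms in each round. Before any round, $z$ is uniform on an affine subspace of codimension at most $4R$. The sum is nonconstant there, so some $f_i$ is nonconstant there. This $f_i$ has not been chosen in an earlier round. Choose it and reveal its two forms. Whatever the history, it equals $1$ with probability at least $1/4$.

If at most one function equals $1$, then the chosen function is $0$ in each of the first $R$ rounds or in each of the last $R$ rounds. Each of these events has probability at most $(3/4)^R$.
\end{IEEEproof}

\section{Reduction from BOX PIERCING}

Let $\Gamma$ be a box system with $m$ inputs. Set $R=3(m+1)$, so that
\begin{equation}\label{e:small}
2(3/4)^R<2^{-m},
\end{equation}
and let $r=4R+2c+1$ as above.

We first enlarge $\Gamma$. For each output $b_{i\sigma}$, add $2r$ fresh inputs $y_1,y_1',\dots,y_r,y_r'$, together with gates computing
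\[
f_{i\sigma j}=b_{i\sigma}\wedge(y_j\wedge y_j'),\qquad j\in[r].
\]
Call the result $\Gamma'$. A {\em wire} is an input of $\Gamma'$ or the output of a gate. The {\em circuit variables} come in {\em groups}. Each wire $y$ has a group of two, $(y,0)$ and $(y,1)$. Each gate has a group of four, one for each pair of values of its inputs. Let $g$ be the number of groups. A run of $\Gamma'$ selects one variable from each group.

Next build the core graph, with $K_0$ large enough for $z$ to contain the following disjoint blocks:
\begin{itemize}
\item a block for each circuit variable $e$, with inner product $\Phi_e$;
\item a block for each output $b_{i\sigma}$, with inner product $\Theta_{i\sigma}$, whose coordinates we identify with the $2r$ fresh inputs of that output;
\item two more blocks, with inner products $\Psi_1$ and $\Psi_2$.
\end{itemize}
Each monomial of an inner product $\Phi$ is a core label. Choose one core variable for each monomial, and let $\langle\Phi\rangle$ be the sum of these $r$ variables.

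Write $F_{i\sigma}=\sum_{j}(f_{i\sigma j},1)$. For a point $p\in\Sigma^\ell$, put
\[
P_p=o+\sum_{i=1}^{\ell}F_{i\,p_i}.
\]
The {\em base checks} are the core checks together with the following three kinds.
\begin{itemize}
\item {\em Link checks.} For each circuit variable $e$, the check $e+\langle\Phi_e\rangle$.
\item {\em Circuit checks.} For each group, the sum of $o$ and the variables of the group. Also, for each gate, each of its three wires $y$ and each bit $a$, the sum of $(y,a)$ and those variables of the gate's group that give $y$ the value $a$.
\item {\em Point checks.} Fix $p^0\in\Sigma^\ell$, and take $P_p$ for every $p$ that differs from $p^0$ in at most one coordinate.
\end{itemize}
The point checks span all the $P_p$. Every sum of point checks has the form
\begin{equation}\label{e:point}
\theta_0\,o+\sum_{i,\sigma}\theta_{i\sigma}F_{i\sigma},
\quad\text{with}\quad \sum_\sigma\theta_{i\sigma}=\theta_0\ \text{ for all } i.
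\end{equation}

Denote the label of a core variable $v$ by $\lambda(v)$, give a circuit variable $e$ the label $\lambda(e)=\Phi_e$, and extend $\lambda$ additively to sets. Let $U$ be the span of $1$ and the $\Phi_e$. Core checks and link checks have label $0$. Circuit checks and point checks have labels in $U$.

We now split the long checks. Ordinary partial sums could give the decoder new ways of covering a set, so we mask each of them by an inner product. Introduce {\em auxiliary variables} $a_1,a_2,a_3$ with labels $\Psi_1$, $\Psi_2$ and $\Psi_1+\Psi_2$. A {\em chain from $a$ to $a'$ along $v_1,\dots,v_s$} consists of the checks
\[
a^{(j-1)}+v_j+a^{(j)},\qquad j\in[s].
\]
Here $a^{(0)}=a$ and $a^{(s)}=a'$. For $0<j<s$, $a^{(j)}$ is a new auxiliary variable with label $\lambda(a)+\lambda(v_1)+\dots+\lambda(v_j)$.

The Tanner graph $G$ has the core, circuit and auxiliary variables, and the following checks:
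\begin{itemize}
\item every base check of size at most three;
\item for every larger base check, a chain from $a_1$ to $a_1$ along its variables;
\item a chain from $a_1$ to $a_3$ along $\langle\Psi_2\rangle$, a chain from $a_2$ to $a_3$ along $\langle\Psi_1\rangle$, and the check $a_1+a_2+a_3$.
\end{itemize}
Every check of $G$ has size at most three.

\begin{observation}\label{obs}
The dual words of $G$ have these properties.
\begin{itemize}
\item[(a)] The dual words with no auxiliary variable are exactly the sums of base checks.
\item[(b)] Each auxiliary variable is the only auxiliary variable of some dual word.
\item[(c)] Every dual word has its label in $U$. If $a$ is auxiliary and $f\in U$, then $\lambda(a)+f$ is robust.
\end{itemize}
\end{observation}
\begin{IEEEproof}
An inner variable of a chain lies in just two checks, which are consecutive in the chain. So a sum of checks with no inner variable uses each chain entirely or not at all. The chain of a base check sums to that check. The last item of the construction gives the words
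\[
a_1+a_3+\langle\Psi_2\rangle,\quad a_2+a_3+\langle\Psi_1\rangle,\quad a_1+a_2+a_3,
\]
whose auxiliary parts are linearly independent. This proves (a). It also proves (b) for $a_1,a_2,a_3$. For an inner variable, add an initial segment of its chain to the word just found for the start of the chain.

Every check of $G$ has label $0$ or the label of a base check, which proves the first part of (c). An auxiliary label in the chain of a core check is $\Psi_1$ plus at most $c$ simple functions. Any other auxiliary label is $\Psi_1$ or $\Psi_2$ plus a function of coordinates outside the corresponding block. Members of $U$ depend on neither block. Lemma~\ref{l:robust} now applies.
\end{IEEEproof}

The {\em cost} of a set of variables of $G$ is the number of core and circuit variables in it. Put $w=N/4+g$. Since $g\le K\le T\le N/64$, we have $w<N/3$. Let $\kappa$ be the least number of dual words of $G$ that cover all nonempty sets of cost at most $w$. Let $V$ be the set of variables of $G$, and $M$ its number of checks. The next two lemmas compare $\kappa$ with $\pi(\Gamma)$.

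\begin{lemma}\label{l:upper}
$\kappa\le\pi(\Gamma)+M+|V|$.
\end{lemma}
\begin{IEEEproof}
Take all the base checks, one word from Observation~\ref{obs}(b) for each auxiliary variable, and $P_p$ for each $p$ in a smallest set meeting all boxes. Suppose that these words fail to cover a nonempty set $S$ of cost at most $w$.

If $S$ has no core variable, then the link checks show that it has no circuit variable. A word from Observation~\ref{obs}(b) then covers it. So the core part of $S$ is nonempty, and is a stopping set of the core graph. Since $w<N/3$, Lemma~\ref{l:core} shows that this part contains $o$ and has at least $N/4$ elements.

Thus $S$ has at most $g$ circuit variables. As $o\in S$, the check of each group forces $S$ to meet that group. So $S$ has exactly one variable from each group. The other circuit checks force the variable chosen for a gate to agree with those chosen for its wires. Hence these variables describe a run of $\Gamma'$.

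Let $x$ be the input of $\Gamma$ in this run, and let $p$ be a chosen point in the box of $x$. For all $i$ and $j$ we have $b_{i\,p_i}(x)=0$, so $(f_{i\,p_i\,j},1)\notin S$. Therefore $P_p\cap S=\{o\}$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{l:lower}
$\kappa\ge\pi(\Gamma)$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal H$ be a family of dual words that covers all nonempty sets of cost at most $w$. Since $\pi(\Gamma)\le2^m$, we may assume that $|\mathcal H|\le2^m$.

Call a dual word {\em tame} if it is a sum of core, circuit and point checks. For each tame $h\in\mathcal H$, fix one such expression, and write the sum of its point checks as in (\ref{e:point}). If $\theta_0=1$, then for each $i$ we can choose $p_i$ with $\theta_{i\,p_i}=1$. This defines a point $p(h)$. We show that these points meet every box.

Fix $x\in\{0,1\}^m$. For $z\in\F_2^K$, let $S_z$ consist of
\begin{itemize}
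\item the core variables whose labels equal $1$ at $z$;
\item the circuit variables selected by the run of $\Gamma'$ on $x$ and the fresh inputs given by $z$;
\item all the auxiliary variables.
\end{itemize}
This set has cost $N/4+g=w$. It meets every core check and every circuit check in an even number of variables. For each core or circuit variable $v$, the indicator of $v\in S_z$ is a simple function of $z$. For a circuit variable this holds because, with $x$ fixed, the indicator depends on at most one pair $y_j,y_j'$.

We bound the probability, over uniform $z$, that a given $h\in\mathcal H$ covers $S_z$. Let $\mu$ be the sum of the labels of the core variables of $h$. If $\mu$ is robust, then Lemma~\ref{l:twice} and (\ref{e:small}) show that the probability is less than $2^{-m}$. There are four cases.

{\em Case 1: $h$ has at least two auxiliary variables.} Then $h$ never covers $S_z$.

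{\em Case 2: $h$ has exactly one auxiliary variable $a$.} Both $\lambda(h)$ and the labels of circuit variables lie in $U$. Hence $\mu\in\lambda(a)+U$, and $\mu$ is robust by Observation~\ref{obs}(c).

{\em Case 3: $h$ has no auxiliary variable and is not tame.} By Observation~\ref{obs}(a), $h$ is a sum of distinct base checks, at least one of which is a link check. A core check contributes $0$ to $\mu$. A circuit or point check contributes a constant. The link check of $e$ contributes $\Phi_e$. So $\mu$ is a constant plus a nonempty sum of inner products on disjoint blocks, and it is robust by Lemma~\ref{l:robust}.

{\em Case 4: $h$ is tame.} Only the point checks affect the parity of $|h\cap S_z|$, and this parity is
\[
\theta_0+\sum_{i,\sigma}\theta_{i\sigma}\,b_{i\sigma}(x)\,\Theta_{i\sigma}(z).
\]
If some product $\theta_{i\sigma}b_{i\sigma}(x)$ equals $1$, this function is robust. It is the sum of the indicators of the variables of $h$, so by Lemma~\ref{l:twice} the probability is again less than $2^{-m}$. If all these products vanish and $\theta_0=0$, the parity is even, and $h$ never covers $S_z$.

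Every $S_z$ is covered, and $|\mathcal H|\le2^m$. So some $h\in\mathcal H$ covers $S_z$ with probability at least $2^{-m}$. The only possibility left is that $h$ is tame, $\theta_0=1$, and $\theta_{i\sigma}b_{i\sigma}(x)=0$ for all $i,\sigma$. Then $p(h)$ lies in the box of $x$.
\end{IEEEproof}

It remains to turn costs into cardinalities. As in \cite{KS}, we tie copies of a variable together with checks of size two. A {\em path} is a sequence of variables with such a check on each consecutive pair.

Let $Q=M|V|+1$. Form $G'$ by replacing each auxiliary variable of $G$ with a path of $M$ copies, and each other variable with a path of $Q+M$ copies. The $j$th check of $G$ acts on the $j$th copies of its variables. Finally, add a separate path of $(w+1)Q$ variables. The graph $G'$ has maximum degree at most three.

\begin{lemma}\label{l:embed}
The graph $G'$ can be constructed in time polynomial in $|\Gamma|$. If its code $C$ has length $n$, then its minimum distance is $d=(w+1)Q\ge n/9$, and
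\[
\pi(\Gamma)\le\rho(C)\le\pi(\Gamma)+3n.
\]
\end{lemma}
\begin{IEEEproof}
Every stage of the construction has polynomial size and takes polynomial time. For $S\subseteq V$, let $\widehat S$ be the union of the paths of the members of $S$. Then $|\widehat S|=Q\cdot\mathrm{cost}(S)+M|S|$. Since $M|S|<Q$, we have $|\widehat S|<(w+1)Q$ if and only if $S$ has cost at most $w$.

No dual word covers the support of a codeword. By Lemma~\ref{l:upper}, every nonzero codeword of $G$ therefore has cost greater than $w$. Codewords of $G'$ are constant on paths, and the separate path supports one of them. Hence $d=(w+1)Q$. There are at most $N$ circuit variables, so $n\le(2N+1)Q+d\le9d$.

For the upper bound, take the checks of $G'$, of which there are at most $2n$. Add the $\kappa$ covering words of $G$, written on first copies; these are dual words of $G'$. A stopping set of $G'$ is a union of paths. If its size is less than $d$, it equals $\widehat S$ for a nonempty $S$ of cost at most $w$, and so an added word covers it. Since $M+|V|\le n$, Lemma~\ref{l:upper} gives $\rho(C)\le\pi(\Gamma)+3n$.

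For the lower bound, map a dual word $h'$ of $G'$ to the set $h\subseteq V$ of variables whose paths it meets an odd number of times. Each check of $G'$ is mapped to zero or to a check of $G$, so $h$ is a dual word of $G$. If $h'$ covers $\widehat S$, then $h$ covers $S$. Thus $\rho(C)\ge\kappa$, and Lemma~\ref{l:lower} finishes the proof.
\end{IEEEproof}

The additive error can be absorbed by padding.

\begin{cor}\label{c:exact}
From a box system $\Gamma$, one can compute in polynomial time an integer $H\le|\Gamma|^{O(1)}$ and a Tanner graph of maximum degree at most three whose code $C$ satisfies
\[
H\,\pi(\Gamma)\le\rho(C)<H\,(\pi(\Gamma)+1).
\]
\end{cor}
\begin{IEEEproof}
Add $j$ inputs and $j$ coordinates to $\Gamma$. Let the side of the box in each new coordinate be one of two fixed singletons, selected by the corresponding new input. Boxes with different new inputs are disjoint, so $\pi$ is multiplied by exactly $2^j$. Lemma~\ref{l:embed} gives a code of length $n_j\le(|\Gamma|+j)^{O(1)}$. Take the least $j$ with $2^j>3n_j$, which is $O(\log|\Gamma|)$, and put $H=2^j$.
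\end{IEEEproof}

\section{Hardness of BOX PIERCING}

A {\em succinct hypergraph} is a circuit that maps each input to a nonempty list of at most $f$ strings from $\{0,1\}^{b}$. The lists are the edges. Both $f$ and $b$ are at most the size of the circuit, but the numbers of vertices and edges may be exponential. In the constructions below, an input that does not describe an edge is mapped to some fixed edge.

Let $\tau$ be the least size of a vertex cover, that is, of a set meeting every edge. Let $\tau^*$ be the least total weight of a fractional cover, which gives each edge a weight of at least one. For a box system $\Gamma$, let $\Gamma^j$ be the system whose boxes are the products of $j$ boxes of $\Gamma$.

The following lemma uses the cover-free property of Reed--Solomon codes, which goes back to Kautz and Singleton \cite{Kau}.

\begin{lemma}\label{l:hyper}
A succinct hypergraph can be converted in polynomial time to a box system $\Gamma$ with $\pi(\Gamma)=\tau$ and $(\tau^*)^j\le\pi(\Gamma^j)\le\tau^j$ for all $j\ge1$.
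\end{lemma}
\begin{IEEEproof}
Take a prime $q$ with $f^2b<q\le2f^2b$. For a vertex $v$, let $p_v$ be the polynomial over $\F_q$ of degree less than $b$ with coefficient vector $v$. The box of an edge $e$ has sides $A_i=\{p_v(i):v\in e\}$ for $i\in\F_q$. The point $(p_v(i))_i$ lies in the box of every edge containing $v$. This gives the upper bounds.

Conversely, let a point $p$ lie in the box of $e$. Some $v\in e$ has $p_v(i)=p_i$ for at least $q/f>fb$ values of $i$. If $v\notin e'$, then $p_v(i)$ lies in the $i$th side of the box of $e'$ for at most $f(b-1)$ values of $i$. So $v$ belongs to every edge whose box contains $p$. This gives $\pi(\Gamma)\ge\tau$.

By linear programming duality, the edges can be given nonnegative weights of total $\tau^*$, with weight at most one at each vertex. The boxes through any point then have total weight at most one. Under the product weights, the same is true for $\Gamma^j$, and the total is $(\tau^*)^j$.
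\end{IEEEproof}

The next proof uses the set system of Lund and Yannakakis \cite{LY}.

\begin{lemma}\label{l:nexp}
For each language in NEXP, an input of length $s$ can be mapped in polynomial time to a pair $(\Gamma,t)$, $t\ge1$, such that $\pi(\Gamma)\le t$ for members of the language and $\pi(\Gamma)\ge st$ for nonmembers.
\end{lemma}
\begin{IEEEproof}
Take the game of Fact~\ref{f:game}. The vertices are $(1,\xi,a)$ for $a\in\Sigma_1$ and $(2,\xi,a')$ for $a'\in\Sigma_2$. For each $\xi,\xi_1,\xi_2$ with $u(\xi_1)=u(\xi)$ and $v(\xi_2)=v(\xi)$, and each $B\subseteq\Sigma_2$, include the edge
\[
\{(1,\xi_1,a):\varphi_\xi(a)\in B\}\cup\{(2,\xi_2,a'):a'\notin B\}.
\]
This is a succinct hypergraph. Put $t=2^{\beta+1}$. A perfect strategy gives a vertex cover of size $t$, made up of the vertices $(1,\xi,a_1(u(\xi)))$ and $(2,\xi,a_2(v(\xi)))$.

Now take a cover of size $\gamma t$. It assigns lists $X(\xi)\subseteq\Sigma_1$ and $Y(\xi)\subseteq\Sigma_2$ to each $\xi$. The choice $B=Y(\xi_2)$ shows that $\varphi_\xi(X(\xi_1))$ meets $Y(\xi_2)$ for every triple as above. For each question $u$, let $X_u$ be a shortest list $X(\xi)$ with $u(\xi)=u$, and define $Y_v$ in the same way. For random $\xi$, the mean of $|X_{u(\xi)}|+|Y_{v(\xi)}|$ is at most $2\gamma$. By convexity, independent uniform answers from these lists win with probability at least
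\[
\mathrm E\,\frac1{|X_u||Y_v|}\ \ge\ \mathrm E\,\frac4{(|X_u|+|Y_v|)^2}\ \ge\ \gamma^{-2}.
\]
For a nonmember this forces $\gamma\ge s$. Apply Lemma~\ref{l:hyper}.
\end{IEEEproof}

For larger gaps we use the polynomials in Shen's version \cite{Shen} of Shamir's protocol \cite{Sha}. Fractional covers play a role similar to that of no-signalling provers in \cite{IKM}.

\begin{lemma}\label{l:pspace}
A quantified Boolean formula of length $s$ can be mapped in polynomial time to a pair $(\Gamma,t)$, $t\ge1$, such that $\pi(\Gamma)\le t$ if the formula is true and $\pi(\Gamma)\ge2^st$ if it is false.
\end{lemma}
\begin{IEEEproof}
By adding innermost existential variables, we may assume that the formula is a quantifier prefix followed by a CNF in which each of the $\nu$ variables occurs at most three times. Put $J=\nu(\nu+1)$, and take a prime $q$ with $6J\le q\le12J$. Let $f_0$ be the usual arithmetization of the CNF over $\F_q$.

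For $z\in\F_q^\nu$, write $z[j,a]$ for $z$ with its $j$th coordinate replaced by $a$. Given $f$, let $g(a)=f(z[j,a])$. The three operators on variable $j$ replace $f(z)$ by
\begin{gather*}
(1-z_j)g(0)+z_jg(1),\qquad g(0)g(1),\\
\text{or}\qquad g(0)+g(1)-g(0)g(1).
\end{gather*}
They are linearization, $\forall$ and $\exists$. For each quantifier, from the innermost outwards, linearize all the variables and then apply that quantifier. This gives polynomials $f_1,\dots,f_J$. Every $f_i$ has degree at most three in each variable, and $f_J$ is the constant truth value of the formula. Let $j_i$ be the variable of the $i$th operator.

A {\em node} is a pair $u=(i,z)$ with $i\in[J]$ and $z\in\F_q^\nu$. The vertices are the pairs $(u,g)$, where $g$ is a univariate polynomial of degree at most three. Let $\mathrm{out}_u(g)$ be the expression displayed above for the $i$th operator. The {\em correct} polynomial at $u$ is $g_u(a)=f_{i-1}(z[j_i,a])$. It satisfies $\mathrm{out}_u(g_u)=f_i(z)$. The edges for $u=(i,z)$ are as follows.
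\begin{itemize}
\item The set of all vertices $(u,g)$.
\item If $i=1$, the singleton $\{(u,g_u)\}$, which is computable from the CNF.
\item If $i=J$, the set $\{(u,g):\mathrm{out}_u(g)=1\}$. It is nonempty, since it contains $(u,1)$.
\item If $i\ge2$, then for all $a,a'\in\F_q$, with $u'=(i-1,z[j_i,a])$, the set
\[
\{(u,g):g(a)=a'\}\cup\{(u',g'):\mathrm{out}_{u'}(g')\ne a'\}.
\]
\end{itemize}
Each edge has at most $2q^4$ vertices, and the hypergraph is succinct. If the formula is true, the correct polynomials form a cover. So $\tau\le Jq^\nu$.

Suppose that the formula is false, and take a fractional cover. Let node $u$ carry total weight $1+\epsilon_u$, where $\epsilon_u\ge0$, and let $\phi_u$ be the weight on $g_u$. Let $\epsilon_i$ and $\phi_i$ be the averages over $z$ at level $i$. The second kind of edge gives $\phi_1\ge1$. The third kind excludes the correct polynomial, so $\phi_J\le\epsilon_J$.

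In the fourth kind, take $a'=g_u(a)$. The second part of the edge excludes $g_{u'}$, so it has weight at most $1+\epsilon_{u'}-\phi_{u'}$. Hence the first part has weight at least $\phi_{u'}-\epsilon_{u'}$. An incorrect $g$ agrees with $g_u$ at no more than three values of $a$. Also, $z[j_i,a]$ is uniform when $z$ and $a$ are. Averaging over $a$ and $z$ therefore gives
\[
\phi_i+\frac3q(1+\epsilon_i)\ \ge\ \phi_{i-1}-\epsilon_{i-1}.
\]
Summing over $i=2,\dots,J$ yields
\[
\Bigl(1+\frac3q\Bigr)\sum_i\epsilon_i\ \ge\ 1-\frac{3J}{q}\ \ge\ \frac12.
\]
Thus $\sum_i\epsilon_i\ge1/4$, and $\tau^*\ge(J+1/4)q^\nu$.

Apply Lemma~\ref{l:hyper}, take the power $j=4Js$, and put $t=(Jq^\nu)^j$. The gap is at least $(1+1/(4J))^{4Js}\ge2^s$.
\end{IEEEproof}

\begin{lemma}\label{l:sigma}
BOX PIERCING with $t$ in unary is $\Sigma_2^p$-hard.
\end{lemma}
\begin{IEEEproof}
Consider a formula $\exists a\in\{0,1\}^t\ \forall a'\ \psi(a,a')$. Take vertices $(i,0)$ and $(i,1)$ for $i\in[t]$, with an edge on each such pair. For every $(a,a')$ that falsifies $\psi$, add the edge $\{(i,1-a_i):i\in[t]\}$. A cover of size at most $t$ must have the form $\{(i,a^*_i):i\in[t]\}$. This set meets the edge of $(a,a')$ if and only if $a^*\ne a$. So $\tau\le t$ if and only if the formula is true. Apply Lemma~\ref{l:hyper}.
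\end{IEEEproof}

\section{Hardness of STOPPING REDUNDANCY}

Combining the two preceding sections gives the main result.

\begin{theorem}\label{main}
There is a constant $\delta>0$ such that the following hold for binary linear codes, where $n$ denotes the length.
\begin{itemize}
\item[(i)] STOPPING REDUNDANCY is NEXP-complete, and approximating $\rho(C)$ within $n^\delta$ is NEXP-hard.
\item[(ii)] Approximating $\rho(C)$ within $2^{n^\delta}$ is PSPACE-hard. An approximation within $O(n)$ can be computed in polynomial space.
\item[(iii)] UNARY STOPPING REDUNDANCY is $\Sigma_2^p$-complete.
\end{itemize}
The hardness statements hold for Tanner graphs of maximum degree three, even when the minimum distance is supplied with the input.
\end{theorem}
\begin{IEEEproof}
Apply Corollary~\ref{c:exact} to a pair $(\Gamma,t)$ with $t\ge1$. The minimum distance of the resulting code is known from Lemma~\ref{l:embed}. If $\pi(\Gamma)\le t$, then $\rho(C)\le2Ht$. If $\pi(\Gamma)\ge\gamma t$, then $\rho(C)\ge(\gamma/2)\cdot 2Ht$.

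Use this with Lemma~\ref{l:nexp}, for one fixed NEXP-complete language, and with Lemma~\ref{l:pspace}. The gaps are $s/2$ and $2^{s-1}$, and in both cases $n\le s^{O(1)}$. For a small enough $\delta$ and all large $s$, the gaps exceed $n^\delta$ and $2^{n^\delta}$ respectively. This proves the hardness claims in (i) and (ii).

Further, $\pi(\Gamma)\le t$ if and only if $\rho(C)\le H(t+1)-1$. Since $H$ is polynomially bounded, Lemma~\ref{l:sigma} gives the hardness claim in (iii).

For membership in NEXP, guess at most $\min(t,2^n)$ dual words. Verify by exhaustive search that they span $C^\perp$ and cover all nonempty sets of size less than $d$.

For membership in $\Sigma_2^p$, guess at most $t$ words that span $C^\perp$, together with a nonzero codeword. Verify universally that every nonempty set smaller than the support of this codeword is covered. This is possible exactly when $\rho(C)\le t$.

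Finally, let $\kappa_C$ be the least number of dual words covering all nonempty sets of size less than $d$, and let $r_C=\dim C^\perp$. Then
\[
\max(\kappa_C,r_C)\le\rho(C)\le\kappa_C+r_C.
\]
The number $\kappa_C$ is the optimum of a set cover instance of size $2^{O(n)}$, each bit of which is computable in polynomial space. Running the algorithm of Fact~\ref{f:nc} on this instance takes polynomial space and loses a factor $O(n)$. (The same scaling of a parallel algorithm is used for succinct games in \cite{FIKU}.)
\end{IEEEproof}

The hardness is not caused by a poor rate or a small distance.

\begin{cor}
After decreasing $\delta$ if necessary, the hardness statements of Theorem~\ref{main} hold for Tanner graphs of bounded degree whose codes have rate and relative distance at least an absolute positive constant.
\end{cor}
\begin{IEEEproof}
Let $C$ be the code of Lemma~\ref{l:embed}. Let $E$ be a code from Fact~\ref{f:exp} with $K_0=\lceil d/\eta\rceil$, so that its stopping sets have size at least $d$. Since $d\ge n/9$, the direct sum $C\oplus E$ has length $O(d)$, dimension at least $d$, and minimum distance $d$.

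Restricting dual words to the coordinates of $C$ gives $\rho(C\oplus E)\ge\rho(C)$. Adding the checks of $E$ gives $\rho(C\oplus E)\le\rho(C)+O(n)$. So Lemma~\ref{l:embed} holds for $C\oplus E$ with $O(n)$ in place of $3n$, and the later arguments are unchanged.
\end{IEEEproof}

The last consequence needs no complexity assumption.

\begin{cor}
There is an $\epsilon>0$ such that no deterministic algorithm running in time $O(2^{n^\epsilon})$ approximates stopping redundancy within a factor $n^\epsilon$, even on Tanner graphs of maximum degree three. Moreover, STOPPING REDUNDANCY is not in NP.
\end{cor}
\begin{IEEEproof}
By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^s)$ on inputs of length $s$. Theorem~\ref{main}(i) reduces it to approximation within $n^\delta$, with $n\le s^a$ for a constant $a$. An algorithm as described, with $\epsilon<\min(\delta,1/a)$, would decide this language in time $2^{o(s)}$. The second claim holds because $\mathrm{NP}\ne\mathrm{NEXP}$, by the nondeterministic time hierarchy theorem.
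\end{IEEEproof}

The constant $\delta$ given by these proofs is small. Whether the factors in Theorem~\ref{main} can be raised to $n^{1-\epsilon}$ and $2^{n^{1-\epsilon}}$ for every $\epsilon>0$ is left open.

\end{document}
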